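\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{stab}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{The Input-Output Parametrization of Stabilizing Controllers: a Proof by Inverting the Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the input-output parametrization of Furieri, Zheng, Papachristodoulou and Kamgarpour, which describes all proper internally stabilizing controllers of a strictly proper rational plant by two affine equations. The idea is to read these equations as statements about the inverse of the parameter matrix. They prescribe three of its four blocks, and the fourth is the controller, up to sign. Both directions of the theorem follow from this one equivalence, and no candidate controller has to be substituted back into the loop. Isolating a free block also yields the known correspondence with the Youla parameter.
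\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} controllers that stabilize a linear time invariant (LTI) plant generally form a non-convex set, so convex synthesis starts with a change of variables. The Youla parametrization \cite{youla} builds one from a doubly-coprime factorization, and the system level approach \cite{wang} builds one from a state-space model. Furieri, Zheng, Papachristodoulou and Kamgarpour \cite[Theorem~1]{iop} showed that the transfer matrix of a strictly proper plant is enough: the stabilizing controllers correspond to the stable solutions of two affine equations. Explicit maps among the three parametrizations are given in \cite{zheng}. Closely related affine conditions for stabilizability appear earlier in the algebraic theory of Quadrat \cite{quadrat}, which is surveyed in \cite{ball}.

The proof in \cite{iop} is a verification of eight matrix identities, four in each direction. The simplest later proof that we know is due to Tseng \cite{tseng1}, \cite[Corollary~2]{tseng2}. He observed that the affine equations are a block row and a block column of the identities expressing that the closed-loop map inverts the loop equations. This makes their necessity immediate. For sufficiency, one must still form a candidate controller, prove that it is proper, and check that it produces the given closed loop. It is natural to ask whether sufficiency can be made as direct as necessity.

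Our contribution has two parts. First, we prove \cite[Theorem~1]{iop} under its original assumptions, a strictly proper rational plant and proper rational controllers, from one equivalence that serves both directions. The necessity argument is Tseng's. The new step is to invert the whole parameter matrix before any controller is named. The controller is then a block of a proper matrix, and it has the required closed loop by construction. Second, we derive the correspondence with the Youla parameter \cite[Theorem~2]{iop} in a similar way.

Section~\ref{se:problem} fixes the setting. Section~\ref{se:main} contains the results and compares the proofs. Two examples follow in Section~\ref{se:examples}, and Section~\ref{se:conclusion} concludes.

\emph{Notation:} Transfer matrices are real rational, in $s$ for continuous time and in $z$ for discrete time. Inverses are taken over the field of rational functions. A transfer matrix $F$ is \emph{proper} if it has a finite limit $F(\infty)$, and \emph{strictly proper} if this limit is zero. The corresponding sets are $\mathcal{R}_p$ and $\mathcal{R}_{sp}$. It is \emph{stable}, written $F\in\RH$, if it is proper and has no pole in $\Re(s)\geq 0$, respectively in $|z|\geq 1$. Superscripts on these sets indicate sizes, and $*$ denotes an unspecified block.

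\section{Problem Statement}
\label{se:problem}
Fix a plant $G\in\mathcal{R}_{sp}^{p\times m}$. With a controller $K$ and disturbances $w_y,w_u$, the loop equations $y=Gu+w_y$ and $u=Ky+w_u$ read
\begin{equation}
\label{eq:loop}
\Delta_K\mat{y\\u}=\mat{w_y\\w_u},\qquad
\Delta_K:=\mat{I&-G\\-K&I}.
\end{equation}
We need one standard fact.

\begin{lemma}
\label{le:inv}
If $F$ is square and proper and $F(\infty)$ is invertible, then $F$ has a proper inverse.
\end{lemma}
\begin{IEEEproof}
Since $\det F(\infty)\neq0$, the matrix $F^{-1}=\operatorname{adj}F/\det F$ exists and has a finite limit at infinity.
\end{IEEEproof}

For proper $K$, the matrix $\Delta_K(\infty)$ is triangular with unit diagonal. The loop is therefore well posed, and the map from $(w_y,w_u)$ to $(y,u)$ is $\Delta_K^{-1}$. Internal stability means that the four blocks of this map are stable \cite{francis,vidyasagar}. The set to be parametrized is thus
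\begin{equation*}
\Cs=\{K\in\mathcal{R}_p^{m\times p}\mid \Delta_K^{-1}\in\RH\}.
\end{equation*}
This is the definition used in \cite{iop}, where the four blocks are written out in terms of $G$ and $K$. We shall not need those expressions.

\section{Affine Parametrization by Inversion}
\label{se:main}
We first locate the controller as the only free block of a matrix. We then do the same for the Youla parameter.

\subsection{The controller as a block of the inverse}
Collect the four input-output parameters in the square matrix
\begin{equation*}
\Phi=\mat{X&W\\Y&Z},
\end{equation*}
where $X$ is $p\times p$ and $Z$ is $m\times m$.

\begin{theorem}[{\cite[Theorem~1]{iop}}]
\label{th:main}
Let $G\in\mathcal{R}_{sp}^{p\times m}$, and consider the conditions
\begin{subequations}
\label{eq:aff}
\begin{align}
\mat{I&-G}\Phi&=\mat{I&0},\label{eq:a}\\
\Phi\mat{-G\\I}&=\mat{0\\I},\label{eq:b}\\
\Phi&\in\RH.\label{eq:c}
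\end{align}
\end{subequations}
\begin{enumerate}
\item If $K\in\Cs$, then its closed-loop map $\Phi=\Delta_K^{-1}$ satisfies \eqref{eq:aff}.
\item If $\Phi$ satisfies \eqref{eq:aff}, then $X$ is invertible, $K=YX^{-1}$ lies in $\Cs$, and its closed-loop map is $\Phi$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
When $\Phi$ is invertible, moving it to the other side of \eqref{eq:a} and \eqref{eq:b} gives the equivalent equations
\begin{equation*}
\mat{I&-G}=\mat{I&0}\Phi^{-1},\qquad
\mat{-G\\I}=\Phi^{-1}\mat{0\\I}.
\end{equation*}
These prescribe the first block row and the last block column of $\Phi^{-1}$. So, for invertible $\Phi$,
\begin{equation}
\label{eq:key}
\text{\eqref{eq:a} and \eqref{eq:b}}\iff
\Phi^{-1}=\mat{I&-G\\ {*}&I}.
\end{equation}

1) Apply \eqref{eq:key} to the stable matrix $\Phi=\Delta_K^{-1}$.

2) As $G(\infty)=0$, equations \eqref{eq:a} and \eqref{eq:b} at infinity say that
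\begin{equation*}
\Phi(\infty)=\mat{I&0\\ {*}&I}.
\end{equation*}
By Lemma~\ref{le:inv}, $\Phi$ and $X$ have proper inverses. By \eqref{eq:key}, $\Phi^{-1}=\Delta_K$ for a proper $K$, and $K\in\Cs$ because $\Phi$ is stable. The lower-left block of $\Delta_K\Phi=I$ reads $Y=KX$.
\end{IEEEproof}

Distinct controllers have distinct matrices $\Delta_K$. Hence $K\mapsto\Delta_K^{-1}$ is a bijection from $\Cs$ onto the solutions of \eqref{eq:aff}, with inverse $\Phi\mapsto YX^{-1}$.

\begin{remark}[Comparison with earlier proofs]
In \cite{iop}, statement 1) is proved by inserting the four closed-loop formulas into \eqref{eq:a}--\eqref{eq:b}. Statement 2) is proved by inserting $K=YX^{-1}$ into each of the four formulas. These computations use identities such as $(I-GK)^{-1}G=G(I-KG)^{-1}$. Neither the formulas nor these identities occur above.

In \cite[Corollary~2]{tseng2}, statement 1) is obtained essentially as here. For statement 2), the formula $K=YX^{-1}$ is extracted from $\Delta_K\Phi=I$. Properness is then shown by writing $X=I+(zI-\Lambda)^{-1}J$, with $\Lambda$ constant and $J$ proper, and expanding $X^{-1}$ in a series. In this direction, however, $\Delta_K\Phi=I$ is the assertion to be proved. A complete argument along that route must also check the lower-right block,
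\begin{equation*}
Z-KW=Z-KXG=Z-YG=I,
\end{equation*}
a step left implicit there. Lemma~\ref{le:inv} could replace the series in that proof, but the check would remain. Applying the lemma to $\Phi$ itself removes the check as well, because the converse then reuses the equivalence that proves statement 1). The theorem is elementary, so the saving over \cite{tseng2} is small in length. It consists in leaving no identity to verify.\footnote{Tseng also mentions a different proof in the literature on generalized system level synthesis (reference~27 of \cite{tseng2}). We have not examined that proof.}
\end{remark}

\subsection{The Youla parameter as a free block}
A \emph{doubly-coprime factorization} of $G$ consists of eight stable matrices such that $G=N_rM_r^{-1}=M_l^{-1}N_l$ and
\begin{equation}
\label{eq:bezout}
\mat{U_l&-V_l\\-N_l&M_l}\mat{M_r&V_r\\N_r&U_r}=I.
\end{equation}
Using the factors in \eqref{eq:bezout} as changes of coordinates is a classical device \cite{francis,vidyasagar}. In such coordinates, \eqref{eq:a}--\eqref{eq:b} again prescribe one block row and one block column. This gives the next result, which is proved in the Appendix.

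\begin{theorem}[{\cite[Theorem~2]{iop}}]
\label{th:youla}
Fix any doubly-coprime factorization of $G\in\mathcal{R}_{sp}^{p\times m}$. The formula
\begin{equation}
\label{eq:QtoPhi}
\Phi=\mat{0&0\\0&I}+\mat{U_r-N_rQ\\V_r-M_rQ}\mat{M_l&N_l}
\end{equation}
defines a bijection from $Q\in\RH^{m\times p}$ onto the solutions of \eqref{eq:aff}. Its inverse is
\begin{equation}
\label{eq:PhitoQ}
Q=V_lXU_r-U_lYU_r-V_lWV_r+U_lZV_r-V_lU_r,
\end{equation}
and corresponding parameters satisfy
\begin{equation*}
YX^{-1}=(V_r-M_rQ)(U_r-N_rQ)^{-1}.
\end{equation*}
\end{theorem}

Neither proof assumes the Youla parametrization, so Theorems~\ref{th:main} and~\ref{th:youla} together recover it for strictly proper plants.

\section{Illustrative Examples}
\label{se:examples}
\subsection{Reading off a controller}
For the unstable discrete-time plant $G=1/(z-2)$, one solution of \eqref{eq:aff} and its inverse are
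\begin{equation*}
\Phi=\frac1z\mat{z-2&1\\4-2z&z-2},\qquad
\Phi^{-1}=\mat{1&-\frac{1}{z-2}\\2&1}.
\end{equation*}
Three entries of the inverse are those required by \eqref{eq:key}. The fourth displays the deadbeat controller $K=-2$.

\subsection{The role of strict properness}
The equivalence \eqref{eq:key} holds for any $G$. Strict properness serves only to guarantee proper inverses, and it cannot simply be dropped. For $G=1$, the choice $Y=-1$ and $X=W=Z=0$ satisfies \eqref{eq:aff}. The resulting $\Phi$ is singular, so it is not the closed-loop map of any controller.

\section{Conclusion}
\label{se:conclusion}
For a strictly proper rational plant, the affine equations of \cite{iop} say exactly that the inverse of the stable parameter $\Phi$ is the matrix of a feedback loop around that plant. The parametrization theorem follows from this observation and an evaluation at infinity, in continuous and discrete time alike. We have not revisited the treatment of quadratically invariant constraints in \cite{iop}, which combines Theorem~\ref{th:main} with a separate invariance result.

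\section*{Appendix}
\subsection*{Proof of Theorem~\ref{th:youla}}
The four block identities in \eqref{eq:bezout} show that the following are two pairs of mutually inverse stable matrices:
\begin{align*}
A&=\mat{U_r&N_r\\V_r&M_r},& A^{-1}&=\mat{M_l&-N_l\\-V_l&U_l},\\
B&=\mat{M_l&N_l\\V_l&U_l},& B^{-1}&=\mat{U_r&-N_r\\-V_r&M_r}.
\end{align*}
Put $\Psi=\Phi-\operatorname{diag}(0,I_m)$ and $\Theta=A^{-1}\Psi B^{-1}$. The map $\Phi\mapsto\Theta$ is a bijection, and $\Phi$ is stable if and only if $\Theta$ is.

Multiply \eqref{eq:a} on the left by $M_l$ and \eqref{eq:b} on the right by $M_r$. This gives the equivalent equations
\begin{equation*}
\mat{M_l&-N_l}\Psi=\mat{M_l&N_l},\qquad
\Psi\mat{-N_r\\M_r}=0,
\end{equation*}
that is,
\begin{equation*}
\mat{I&0}\Theta=\mat{I&0},\qquad \Theta\mat{0\\I}=0.
\end{equation*}
Therefore \eqref{eq:aff} holds if and only if
\begin{equation*}
\Theta=\mat{I&0\\-Q&0}\quad\text{for some }Q\in\RH^{m\times p}.
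\end{equation*}
The relation $\Psi=A\Theta B$ is now \eqref{eq:QtoPhi}. The lower-left block of $\Theta=A^{-1}\Psi B^{-1}$ gives
\begin{equation*}
Q=\mat{V_l&-U_l}\mat{X&W\\Y&Z-I}\mat{U_r\\-V_r},
\end{equation*}
which is \eqref{eq:PhitoQ} because $U_lV_r=V_lU_r$ by \eqref{eq:bezout}. Finally, $X=(U_r-N_rQ)M_l$ is invertible by Theorem~\ref{th:main}, and hence so is $U_r-N_rQ$. Since $Y=(V_r-M_rQ)M_l$, the factor $M_l$ cancels in $YX^{-1}$. \hfill$\blacksquare$

\end{document}
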